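\documentclass[10pt]{article}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}\!\left(#1 \,\middle\|\, #2\right)}

\begin{document}

\title{Universality of Bi-Lipschitz Diffusion Flows:\\ A Proof by Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iske and Sch\"onlieb showed that every probability density on $\R^n$ is an $L^1$-limit of Gaussian pullbacks under bi-Lipschitz probability flow maps of the variance-preserving diffusion. We give a short proof of this result and of the convergence theorem behind it. The target, the Gaussian and all diffused densities in between are marginals of rotated copies of one function on $\R^{2n}$. Continuity of rotations in $L^1$ therefore controls the early stopping error and the finite horizon error at once. The proof of universality needs no entropy, ergodic theorem, mollification lemma or regularity analysis at time zero. We also recover the convergence statements in Kullback--Leibler divergence. Beyond integration theory, only textbook facts on ordinary differential equations are quoted.
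\end{abstract}

\section{Introduction}

A normalizing flow describes a density by an invertible map that carries it to a Gaussian~\cite{Rezende}. For stability, one often asks that the map and its inverse be Lipschitz~\cite{Behrmann}. Some targets admit no exact transport of this kind~\cite{Cornish}, and a prescribed bound on the Lipschitz constants can even prevent approximation~\cite{Verine}.

Iske and Sch\"onlieb~\cite{IS} proved that no obstruction to $L^1$-approximation remains once the constants may depend on the accuracy. Moreover, the maps can be taken from a specific family, namely the probability flows of the variance-preserving~(VP) diffusion~\cite{Song}. Such a flow is run on a window $[\delta,T]$, which causes two errors: the density at time $\delta$ is not quite the target, and the density at time $T$ is not quite Gaussian. The usual treatment regards the first as a problem of mollification and the second as a problem of convergence to equilibrium.

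\textbf{Contribution:} We prove the main results of~\cite{IS}, Theorem~1 and Corollary~9 there, by treating the two errors as one. Take a data point and an independent Gaussian vector, and rotate this pair by a small angle. Its joint density hardly changes in $L^1$, so its two marginals stay close to the target and to the Gaussian. Up to a reflection, however, they are now an early and a late marginal of the same VP process, and the probability flow maps one exactly onto the other. The same rotation supplies the Gaussian convolution that the universality statement requires as its initial density.

\textbf{Organization:} Section~\ref{sec:setting} fixes the setting and compares the argument with earlier work. Section~\ref{sec:main} states the results, and Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Motivation, Setting and Contributions}\label{sec:setting}

Let $p_H$ be a probability density function~(pdf) on $\R^n$ and let $p_Z$ be the standard Gaussian density. The \emph{Gaussian pullback} under a $C^1$-diffeomorphism $\varphi$ is the pdf
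\begin{equation}\label{eq:pullback}
  (\varphi^{-1})_\# p_Z=(p_Z\circ\varphi)\,|\det\nabla\varphi| .
\end{equation}
The aim is to make it close to $p_H$ with a map $\varphi$ that is \emph{bi-Lipschitz}, meaning that $\varphi$ and $\varphi^{-1}$ are globally Lipschitz.

\subsection{The Variance-Preserving Process}

Let $Y\sim p_H$ and $Z\sim p_Z$ be independent, and put $a(t)=e^{-t/2}$ and $\sigma(t)=(1-e^{-t})^{1/2}$. The marginal $p_t$ of the VP process $\d X_t=-\frac12X_t\,\d t+\d W_t$ started at $Y$ is the density of $a(t)Y+\sigma(t)Z$. We only use this description. Thus $p_0=p_H$, and for $t>0$
\begin{equation}\label{eq:pt}
  p_t(x)=\int k_t(x,y)\,p_H(y)\,\d y,\qquad
  k_t(x,y)=(2\pi\sigma^2(t))^{-n/2}\exp\Big(-\frac{\|x-a(t)y\|^2}{2\sigma^2(t)}\Big).
\end{equation}
The \emph{score} is $s_t=\nabla\log p_t$, and $\varphi_{\delta\to T}$ denotes the solution map from time $\delta$ to time $T$ of the \emph{probability flow ODE}
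\begin{equation}\label{eq:ode}
  \dot x=v_t(x),\qquad v_t(x)=-\tfrac12x-\tfrac12s_t(x).
\end{equation}
The process can be restarted. Since $a(t)a(\delta)=a(\delta+t)$ and $a^2(t)\sigma^2(\delta)+\sigma^2(t)=\sigma^2(\delta+t)$, the marginals belonging to the initial density $p_\delta$ are
\begin{equation}\label{eq:restart}
  (p_\delta)_t=p_{\delta+t}.
\end{equation}

\textbf{Notation.} We largely keep the notation of~\cite{IS} and drop the argument of $a$ and $\sigma$ when it is clear. Vectors carry the Euclidean norm and matrices the operator norm. The operators $\nabla$ and $\dv$ act on $x$, and $B_R$ is the closed ball of radius $R$ about the origin. The space $C_b^2$ consists of the $C^2$ functions that are bounded together with their first two derivatives. We write $\phi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$ and set
\[
  \mathcal G=\{\phi_\Sigma*\mu:\ \Sigma\succ0,\ \mu\text{ a compactly supported probability measure}\}.
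\]

\subsection{Related Literature}

\textbf{Volume Forms and General Flows.} Transporting a path of densities by integrating a vector field goes back to Moser~\cite{Moser}, and our proof of the transport identity is his computation. If arbitrary globally Lipschitz fields are allowed, any density can be steered arbitrarily close to any other in total variation; see \'Alvarez-L\'opez et al.~\cite{ACZL}, who also treat restricted families of fields. These results do not produce VP flows.

\textbf{Heat Flow Maps.} Up to a time change, \eqref{eq:ode} is the flow of Otto and Villani~\cite{OV} and of Kim and Milman~\cite{KM}. Its Lipschitz properties were studied by Neeman~\cite{Neeman} and by Mikulincer and Shenfeld~\cite{MS}. The latter work is the closest to ours after~\cite{IS}. It bounds the score derivative for compactly supported laws and their Gaussian convolutions, more sharply than we do. Universality can also be assembled from~\cite[Lemmas~2--4]{MS}. That route quotes ergodicity of the Ornstein--Uhlenbeck semigroup and the theory of the continuity equation, and it must be completed by a separate proof that $\mathcal G$ is dense. Cont~\cite{Cont} studies the transport identity under much weaker regularity, including early stopping for compactly supported laws.

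\textbf{Convergence of the Forward Process.} The $L^1$-limits of $p_t$ as $t\to0$ and $t\to\infty$ are both classical. They are commonly obtained by different arguments; see~\cite[Lemma~G.5]{GMRR} for a recent instance. In~\cite{IS}, the second limit comes from an entropy bound of Chen, Lee and Lu~\cite{CLL}, whose proof invokes exponential convergence of Langevin dynamics. For the statements that are themselves about Kullback--Leibler~(KL) divergence, we use the direct convexity bound found in Benton et al.~\cite[Appendix~G]{Benton}.

\textbf{Rotations.} Rotating a pair of independent vectors is a standard device in Gaussian analysis, best known from the Maurey--Pisier proof of concentration~\cite{Pisier}. In diffusion models it appears as the angular parameterization of Salimans and Ho~\cite[Appendix~D]{SH}. We borrow this device and apply it to the joint density of data and noise.

\subsection{Our Contributions}

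The results below are due to~\cite{IS}, up to small refinements, and the ODE estimate and the score bound are the standard ones. The simplification consists of two steps, whose effect is shown in Table~\ref{tab:compare}.
\begin{itemize}
  \item \textbf{One estimate for both ends of the time window.} Lemma~\ref{lem:rotation} bounds both errors by the same modulus of continuity. It holds for every pdf, so the $L^1$ statement requires no moment assumption.
  \item \textbf{Universality by restarting.} In~\cite{IS}, the target is first mollified, and the flow of the mollified density is then constructed up to time zero. For a compactly supported target, the early-stopped flow already is a flow from time zero with initial density in $\mathcal G$, by~\eqref{eq:restart}. Both constructions can thus be omitted.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{p{0.21\textwidth}p{0.46\textwidth}p{0.23\textwidth}}
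\toprule
Step & In~\cite{IS} & Here\\
\midrule
$p_T\to p_Z$ in $L^1$ & entropy decay from~\cite{CLL}, Pinsker's inequality & Lemma~\ref{lem:rotation}\\
$p_\delta\to p_H$ in $L^1$ & dilations, translations, approximate identity (Lemma~15) & Lemma~\ref{lem:rotation}\\
Approximant in $\mathcal G$ & truncation and mollification (Lemma~8) & truncation and~\eqref{eq:restart}\\
Flow from time zero & second half of Lemma~14, Corollary~2 & \eqref{eq:restart}\\
Score bound on $\mathcal G$ & posterior covariance (Lemma~5) & same bound, Lemma~\ref{lem:score}\\
$(\varphi_{\delta\to T})_\#p_\delta=p_T$ & taken as known & proved\\
\bottomrule
\end{tabular}
\caption{The steps leading to universality. Both proofs obtain the Lipschitz bounds on the flow from Gr\"onwall's inequality.}
\label{tab:compare}
\end{table}

\section{Main Results}\label{sec:main}

We begin with~\cite[Theorem~1]{IS}. A finite second moment is assumed there throughout, whereas we need it only in Part~II.

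\begin{theorem}\label{thm:main}
Let $p_H$ be a pdf, and let $L:(0,\infty)\to[0,\infty)$ satisfy
\begin{itemize}
  \item[(i)] $\|\nabla s_t(x)\|\le L(t)$ for all $t>0$ and $x\in\R^n$,
  \item[(ii)] $\int_\delta^T L(t)\,\d t<\infty$ whenever $0<\delta<T<\infty$.
\end{itemize}
Then:
\begin{itemize}
  \item[I] For $0<\delta<T<\infty$, the map $\varphi_{\delta\to T}$ is a bi-Lipschitz $C^1$-diffeomorphism of $\R^n$ that pushes $p_\delta$ to $p_T$.
  \item[II] If $\E\|Y\|^2<\infty$, then $\lim_{T\to\infty}\DKL{(\varphi_{\delta\to T})_\#p_\delta}{p_Z}=0$ for every $\delta>0$.
  \item[III] $\lim_{\delta\to0}\lim_{T\to\infty}\|p_H-(\varphi_{\delta\to T}^{-1})_\#p_Z\|_{L^1}=0$.
\end{itemize}
\end{theorem}

Both limits in Part~III come from the next lemma. Let $F(y,z)=p_H(y)p_Z(z)$ be the joint density of data and noise, and define
\[
  U_\theta(x,w)=(x\cos\theta-w\sin\theta,\ x\sin\theta+w\cos\theta),\qquad
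  \omega(\theta)=\|F\circ U_\theta-F\|_{L^1(\R^{2n})}.
\]

\begin{lemma}\label{lem:rotation}
For every pdf $p_H$ we have $\omega(\theta)\to0$ as $\theta\to0$, and for all $t>0$
\[
  \|p_t-p_H\|_{L^1}\le\omega(\arcsin\sigma(t)),\qquad
  \|p_t-p_Z\|_{L^1}\le\omega(\arcsin a(t)).
\]
\end{lemma}

For regular targets the flow may start at $\delta=0$. This is~\cite[Corollary~2]{IS}. We include it in order to recover the KL results, and do not use it for universality.

\begin{corollary}\label{cor:zero}
In Theorem~\ref{thm:main}, let $p_H\in C_b^2$ be positive with finite second moment, and let $\int_0^1L(t)\,\d t<\infty$. Then every $\varphi_{0\to T}$ is a bi-Lipschitz $C^1$-diffeomorphism, and as $T\to\infty$
\[
  \DKL{p_H}{(\varphi_{0\to T}^{-1})_\#p_Z}\to0,\qquad
  \|p_H-(\varphi_{0\to T}^{-1})_\#p_Z\|_{L^1}\to0.
\]
\end{corollary}

The hypotheses on the score are checked by a known bound; compare~\cite[Lemmas~3 and~5]{IS} and~\cite[Lemma~4]{MS}.

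\begin{lemma}\label{lem:score}
Let $\mu$ be a probability measure on $B_R$ and let $\Sigma\succeq\lambda I_n$ with $\lambda>0$. Then
\[
  \sup_x\|\nabla^2\log(\phi_\Sigma*\mu)(x)\|\le\lambda^{-1}+R^2\lambda^{-2}.
\]
Consequently,
\begin{itemize}
  \item[(a)] Theorem~\ref{thm:main} applies to every pdf supported in $B_R$, with $L(t)=\sigma^{-2}(t)+R^2\sigma^{-4}(t)$,
  \item[(b)] Corollary~\ref{cor:zero} applies to every $p_H\in\mathcal G$, with a constant function $L$.
\end{itemize}
\end{lemma}

Part~(b) gives KL convergence without early stopping on $\mathcal G$, which includes the finite Gaussian mixtures with a common covariance. Part~(a) and a restart give the universal approximation result~\cite[Corollary~9]{IS}.

\begin{corollary}\label{cor:universal}
For every pdf $p_H$ and every $\varepsilon>0$ there are $p\in\mathcal G$ and $T>0$ such that the scores and the flow of the VP process with initial density $p$ satisfy:
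\begin{itemize}
  \item $\varphi_{0\to T}$ is a bi-Lipschitz $C^1$-diffeomorphism of $\R^n$,
  \item $\sup_{t\ge0}\sup_x\|\nabla s_t(x)\|<\infty$,
  \item $\|p_H-(\varphi_{0\to T}^{-1})_\#p_Z\|_{L^1}<\varepsilon$.
\end{itemize}
\end{corollary}

\section{Conclusion}

The whole VP evolution, including the endpoints $t=0$ and $t=\infty$, is the marginal of a quarter turn in $\R^{2n}$. Its $L^1$-approximation properties therefore reduce to continuity in the angle, and score regularity serves only to build the map. We have not revisited the results of~\cite{IS} on log-concave targets, further latent-side metrics or learned scores, on which neither Theorem~\ref{thm:main} nor universality depends.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

Besides Gr\"onwall's inequality, we quote the following facts~\cite[Chapters~II--V]{Hartman}. Suppose that $v$ and $\nabla v$ are continuous on $[\delta,T]\times\R^n$. Then $\dot x=v_t(x)$ has a unique solution through each point, and it continues in both time directions as long as it stays bounded. It is $C^1$ in the initial point, and the Jacobian $J(t)$, which starts from $I_n$, satisfies
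\begin{equation}\label{eq:jacobian}
  \dot J=\nabla v_t(x(t))\,J,\qquad \frac{\d}{\d t}\det J=\dv v_t(x(t))\,\det J .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
I: \emph{The flow.} Each $(t,x)$-derivative of $k_t(x,y)$ is a polynomial in $y$ times a Gaussian in $y$. It is therefore bounded in $y$, locally uniformly in $(t,x)\in(0,\infty)\times\R^n$. So we may differentiate~\eqref{eq:pt} under the integral. As $p_t>0$, both $p$ and $v$ are smooth in $(t,x)$ for $t>0$.

Put $\ell=\frac12(1+L)$. By~(i), $\|\nabla v_t\|\le\ell(t)$, and hence $\|v_t(x)\|\le\|v_t(0)\|+\ell(t)\|x\|$. By~(ii) and Gr\"onwall's inequality, solutions stay bounded on $[\delta,T]$ and $\|J\|\le\exp\int_\delta^T\ell(t)\,\d t$, in either time direction. The forward and backward solution maps are thus globally defined, $C^1$ and Lipschitz. By uniqueness they are inverse to each other.

\emph{The transport identity.} Let $u=(x-ay)/\sigma^2$, so that $\nabla k_t=-uk_t$ and $x-u=ay-a^2u$. Using $a'=-a/2$ and $(\sigma^2)'=a^2$, we find
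\[
  2\,\partial_tk_t=\Big(a^2\|u\|^2-a\langle y,u\rangle-\frac{na^2}{\sigma^2}\Big)k_t=\dv(xk_t+\nabla k_t).
\]
Integration against $p_H(y)\,\d y$ gives $\partial_tp_t+\dv(p_tv_t)=0$. Along a solution, \eqref{eq:jacobian} now yields
\[
  \frac{\d}{\d t}\big[p_t(x(t))\det J(t)\big]
  =\big(\partial_tp_t+\langle\nabla p_t,v_t\rangle+p_t\dv v_t\big)(x(t))\,\det J(t)=0 .
\]
With $\varphi=\varphi_{\delta\to T}$, this says that $p_\delta=(p_T\circ\varphi)\det\nabla\varphi$. Hence $\det\nabla\varphi>0$ and $\varphi_\#p_\delta=p_T$. Comparing with~\eqref{eq:pullback} and substituting $z=\varphi(x)$, we also obtain
\begin{equation}\label{eq:error}
  \|p_\delta-(\varphi^{-1})_\#p_Z\|_{L^1}=\|p_T-p_Z\|_{L^1},\qquad
  \DKL{p_\delta}{(\varphi^{-1})_\#p_Z}=\DKL{p_T}{p_Z}.
\end{equation}

II: By~\eqref{eq:pt}, $p_T$ is a mixture of the Gaussians $\mathcal N(ay,\sigma^2I_n)$, where $a=a(T)$ and $\sigma=\sigma(T)$. The divergence of such a Gaussian from $p_Z$ is
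\[
  \E\big[-n\log\sigma-\tfrac12\|Z\|^2+\tfrac12\|ay+\sigma Z\|^2\big]=\tfrac12a^2(\|y\|^2-n)-n\log\sigma .
\]
Jensen's inequality for $r\mapsto r\log r$ gives
\[
  0\le\DKL{p_T}{p_Z}\le\tfrac12a^2(T)\big(\E\|Y\|^2-n\big)-n\log\sigma(T)\xrightarrow[T\to\infty]{}0 .
\]

III: By~\eqref{eq:error} and Lemma~\ref{lem:rotation}, the pullback lies within $\omega(\arcsin a(T))$ of $p_\delta$ in $L^1$, so it converges to $p_\delta$ as $T\to\infty$. The inner limit therefore equals $\|p_H-p_\delta\|_{L^1}$. This is at most $\omega(\arcsin\sigma(\delta))$, which tends to $0$ with $\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rotation}}

\begin{proof}
The maps $U_\theta$ form a group of rotations and preserve Lebesgue measure. For continuous, compactly supported $g$ we thus have $\omega(\theta)\le2\|F-g\|_{L^1}+\|g\circ U_\theta-g\|_{L^1}$. The last term tends to $0$ with $\theta$ by dominated convergence, and such $g$ are dense in $L^1(\R^{2n})$. Hence $\omega(\theta)\to0$.

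The function $F\circ U_\theta$ is the density of $U_{-\theta}(Y,Z)$, so its marginal $m_\theta(x)=\int F(U_\theta(x,w))\,\d w$ is the density of $Y\cos\theta+Z\sin\theta$. Integrating out $w$ does not increase the $L^1$-norm, which gives
\[
  \|m_\theta-m_\eta\|_{L^1}\le\|F\circ U_\theta-F\circ U_\eta\|_{L^1}=\omega(\theta-\eta).
\]
Both bounds follow, because $m_0=p_H$, $m_{\pi/2}=p_Z$, and $m_\theta=p_t$ for $\theta=\arcsin\sigma(t)=\frac\pi2-\arcsin a(t)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:zero}}

\begin{proof}
For all $t\ge0$ we have $p_t(x)=a^{-n}\,\E\,p_H\big((x-\sigma Z)/a\big)>0$. Since $p_H\in C_b^2$, dominated convergence shows that $p$, $\nabla p$ and $\nabla^2p$ are continuous on $[0,\infty)\times\R^n$, and then so are $v$ and $\nabla v$. The proof of Theorem~\ref{thm:main},~I now applies with $\delta=0$: the function $\ell$ is integrable on $(0,T)$, and $p_t(x(t))\det J(t)$ is continuous on $[0,T]$ with derivative zero on $(0,T)$. Thus~\eqref{eq:error} holds with $p_0=p_H$. Its right-hand sides tend to $0$ by Lemma~\ref{lem:rotation} and Theorem~\ref{thm:main},~II.
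\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}

\begin{proof}
Expanding the square in the Gaussian gives $\phi_\Sigma*\mu=\phi_\Sigma\,M$ with
\[
  M(x)=\int\exp\big(\langle x,\Sigma^{-1}y\rangle-\tfrac12\langle y,\Sigma^{-1}y\rangle\big)\,\d\mu(y).
\]
A derivative along a unit vector $e$ multiplies the integrand by $\langle e,\Sigma^{-1}y\rangle$, which has modulus at most $R/\lambda$. So $\partial_e^2\log M=\partial_e^2M/M-(\partial_eM/M)^2$ is a difference of two numbers in $[0,R^2\lambda^{-2}]$. The bound follows, since Hessians are symmetric and $\nabla^2\log\phi_\Sigma=-\Sigma^{-1}$.

(a) The marginal $p_t$ is the convolution of $\phi_{\sigma^2I_n}$ with the law of $aY$, which is supported in $B_R$. Take $\lambda=\sigma^2(t)$. The resulting $L$ is continuous on $(0,\infty)$.

(b) The density $p_H=\phi_\Sigma*\mu$ is positive, lies in $C_b^2$ and has finite second moment. Its marginal $p_t$ is the convolution of $\phi_{a^2\Sigma+\sigma^2I_n}$ with a probability measure on $B_R$, and $a^2\Sigma+\sigma^2I_n\succeq\min(\lambda,1)I_n$ for all $t\ge0$.
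\end{proof}

\subsection{Proof of Corollary~\ref{cor:universal}}

\begin{proof}
Let $q$ be the normalized restriction of $p_H$ to $B_R$, with $R$ so large that $\|p_H-q\|_{L^1}=2\int_{\R^n\setminus B_R}p_H<\varepsilon/2$. Write $q_t$ and $\psi_{s\to t}$ for the marginals and the flow with initial density $q$. By Lemma~\ref{lem:score}(a) and Theorem~\ref{thm:main},~I and~III, there are $\delta,T>0$ such that $\psi=\psi_{\delta\to\delta+T}$ is a bi-Lipschitz $C^1$-diffeomorphism with $\|q-(\psi^{-1})_\#p_Z\|_{L^1}<\varepsilon/2$.

Take $p=q_\delta$, which lies in $\mathcal G$ because $q$ has compact support. By~\eqref{eq:restart}, its marginals are $q_{\delta+t}$. Its flow therefore satisfies $\varphi_{0\to T}=\psi$, and its scores satisfy $\|\nabla s_t\|\le L(\delta+t)\le L(\delta)$ for all $t\ge0$, with $L$ from Lemma~\ref{lem:score}(a). The triangle inequality gives $\|p_H-(\varphi_{0\to T}^{-1})_\#p_Z\|_{L^1}<\varepsilon$.
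\end{proof}

\end{document}
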